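# A Compactness Proof of Stability for Output-Feedback Adaptive Systems with Closed-loop Reference Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibson, Annaswamy and Lavretsky showed that augmented error adaptive control with a closed-loop reference model keeps all signals bounded and drives the model following error to zero. The plant is single-input single-output and minimum phase, with arbitrary known relative degree and known sign of the high frequency gain. The reference model is stable, the command is bounded, and the usual matching and strict positive realness conditions hold. A short proof of this theorem is given for arbitrary initial conditions. After the Lyapunov step, one application of the Arzelà–Ascoli theorem replaces the comparison of growth rates and yields both boundedness and convergence.

## I. Introduction

A *Closed-loop Reference Model* (CRM) is driven by the tracking error as well as by the command. Removing this feedback gives the *Open-loop Reference Model* (ORM) of classical adaptive control. CRMs were first studied with the plant state available; see [2] and the references there. Gibson, Annaswamy and Lavretsky [1] carried them over to output feedback, using an augmented error of the kind introduced by Monopoli [3]. Their main result, [1, Theorem 6], gives global stability and asymptotic tracking for minimum phase plants of any known relative degree, when only the sign of the high frequency gain is known.

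In theorems of this kind a Lyapunov function readily bounds the parameters. The difficulty is to bound the other signals. The inverse of the plant is improper, so a small output does not by itself imply a small input. For ORMs this was overcome in [4], [5]. The standard treatments use growth rates of unbounded signals [6], regular signals [7], exponentially weighted norms with two swapping lemmas [8], or a feedback representation with small loop gain [9]. The last is still the argument relied on in recent work such as [10]. The proof in [1] uses growth rates, and it quotes from [6] its central step, that six of the signals grow at the same rate.

The proof given here never estimates the inverse of the plant. We shift the trajectory to a late time, divide it by its largest size so far, and take a limit. The limit is bounded on $(-\infty,0]$ and solves linear equations with constant coefficients. A stable unforced linear system has no nonzero solution of this kind, so the components of the limit vanish one after another. This simplifies the analysis in two ways: 1) no lemmas on growth rates, regularity, weighted norms or small gain are needed, and the relative degree plays no part after the Lyapunov step; 2) the same limit proves that the tracking error converges, so Barbalat's lemma is not needed either. Beyond elementary analysis and linear system theory, the only result quoted is the Meyer–Kalman–Yakubovich lemma.

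The controller is that of [1], and the error equation and Lyapunov function are classical [6]. Identity (14) is the state space form of Morse's swapping identity [5]. The closest earlier idea is Morse's tunability [11], see also [12]: with its parameters frozen, the closed loop should be detectable through the error that drives adaptation. Steps 3 and 4 below verify a backward time form of that property. Limits of time shifts come from the theory of limiting equations [13]. Rescaling at a maximum to obtain a bound is the blow-up method familiar from [14]. What is offered as new is the use of these two devices to replace the signal estimates in the stability proof.

Section II fixes notation and records two facts about linear systems. Section III sets up the problem. Section IV proves stability for unknown and known high frequency gain, and Section V concludes. Two routine calculations are in the appendices.

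## II. Notation

The norm $\|\cdot\|$ is the Euclidean norm of the entries of a vector or matrix. A polynomial is *Hurwitz* if all its roots have negative real part; nonzero constants are included. A transfer function $H(s)$ is *Strictly Positive Real* (SPR) if $H(s-\varepsilon)$ is positive real for some $\varepsilon>0$.

Polynomials in $s=d/dt$ act on signals in the sense of distributions. Thus $\dot x=Ax+bw$ implies, for every initial state,
$$\det(sI-A)\,x=\operatorname{adj}(sI-A)\,b\,w. \tag{1}$$

**Definition 1.** We write $a\doteq b$ if $p(s)(a-b)=0$ for some Hurwitz polynomial $p$.

Such relations can be added, and a polynomial can be applied to both sides. A common Hurwitz factor can be cancelled.

**Definition 2.** As in [1], an adaptive system is *globally stable* if, for every initial condition, its solution exists on $[0,\infty)$ and all its signals are bounded.

**Lemma 1.** *Let $M(s)$ be a square polynomial matrix with Hurwitz determinant. If $z$ is continuous and bounded on $(-\infty,0]$ and $M(s)z=0$, then $z=0$.*

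*Proof.* Multiplying by the adjugate gives $p(s)z_i=0$ for each component $z_i$, where $p=\det M$. If $p$ is constant we are done. Otherwise $z_i=c^Tx$ and $\dot x=Ax$, where $A$ is a companion matrix of $p$ and $(c^T,A)$ is observable. By observability, $\|x(t)\|$ is at most a fixed multiple of $\max_{[t-1,t]}|z_i|$, so $x$ is bounded. Now let $\tau\to\infty$ in $x(t)=e^{A\tau}x(t-\tau)$. ∎

**Lemma 2.** *Let $a(s)/p(s)$ be proper and SPR, with $p$ Hurwitz. Let $e,w$ be piecewise continuous on $[0,T)$ with $p(s)e\doteq a(s)w$. Then there are $\nu>0$ and a locally absolutely continuous function $S\ge0$ on $[0,T)$ such that $\dot S\le 2ew-\nu e^2$ almost everywhere.*

This is the usual passivity property of SPR systems, with initial conditions included. It is proved in Appendix A.

## III. The Control Problem

The plant is
$$\dot x_p=A_px_p+b_pu,\qquad y=k_pc_p^Tx_p, \tag{2}$$
with $x_p\in\mathbb R^n$ and scalar $u,y$. Its transfer function is $k_pZ(s)/P(s)$, where $k_p\ne0$, $P=\det(sI-A_p)$, and $Z$ is monic of degree $n-n^*$ with $n^*\ge1$.

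**Assumption 1.** The plant is minimum phase, that is, $Z$ is Hurwitz.

**Assumption 2.** The controller has access to $\operatorname{sign}(k_p)$.

The CRM and the model following error are
$$\dot x_m=A_mx_m+b_mk_mr+\ell e_y,\qquad y_m=c_m^Tx_m,\qquad e_y=y-y_m. \tag{3}$$
The command $r$ is bounded and piecewise continuous, $A_m$ is Hurwitz, and $(c_m^T,A_m)$ is observable. For $\ell=0$ the transfer function is $W_m=k_mZ_m/P_m$, where $k_m\neq0$, $P_m=\det(sI-A_m)$, and $Z_m$ is monic.

**Assumption 3.** The integer $n^*$ is known, and $W_m$ has relative degree $n^*$.

The control input is generated by
$$\dot\omega_1=\Lambda\omega_1+b_\lambda u,\qquad \dot\omega_2=\Lambda\omega_2+b_\lambda y, \tag{4}$$
$$u=\theta^T\omega,\qquad \omega=[r,\ \omega_1^T,\ y,\ \omega_2^T]^T, \tag{5}$$
where $\Lambda\in\mathbb R^{(n-1)\times(n-1)}$ is Hurwitz with characteristic polynomial $\lambda$.

For a constant vector $\theta^*=[k^*,\theta_1^{*T},\theta_0^*,\theta_2^{*T}]^T$, identity (1) gives
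$$\lambda(s)(\theta^{*T}\omega-k^*r)=C(s)u+D(s)y, \tag{6}$$
where $C=\theta_1^{*T}\operatorname{adj}(sI-\Lambda)b_\lambda$ and $D=\theta_0^*\lambda+\theta_2^{*T}\operatorname{adj}(sI-\Lambda)b_\lambda$.

**Assumption 4 (matching).** For some $\theta^*$, the fixed control $u=\theta^{*T}\omega$ gives the closed-loop transfer function $W_m$. Equivalently,
$$k_pk^*=k_m,\qquad Z_m\big[(\lambda-C)P-k_pZD\big]=Z\lambda P_m. \tag{7}$$

*Remark 1.* This is the matching condition from which [1] derives its error equation. It holds for every plant (2) when $(\Lambda,b_\lambda)$ is controllable and $Z_m$ divides $\lambda$ (Appendix B). That covers the choice $\lambda=Z_m$ in [1], as well as the reference models without zeros in its examples.

## IV. CRM with Arbitrary $n^*$

### A. The augmented error

Let $F(s)=1/f(s)$ with $f$ monic and Hurwitz, and define
$$P_e(s)=P_m(s)+c_m^T\operatorname{adj}(sI-A_m)\ell,\qquad W_f'(s)=\frac{f(s)Z_m(s)}{P_e(s)}. \tag{8}$$
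The design requirement on $f$ and $\ell$ is that the filter $W_f'$ be proper and SPR. Appendix B shows that it can always be met. In [1] the second term of $P_e$ is printed with a minus sign, which corresponds to replacing $\ell$ by $-\ell$ in (3).

The filtered regressor, auxiliary error and augmented error are
$$\zeta=F(s)\omega,\qquad e_\chi=\theta^T\zeta-F(s)[\theta^T\omega], \tag{9}$$
$$e_a=e_y+W_f'(s)v,\qquad v=k_\chi e_\chi-e_a\zeta^T\zeta. \tag{10}$$
With $\gamma>0$, the parameters are updated by
$$\dot\theta=-\gamma\operatorname{sign}(k_p)\,e_a\zeta,\qquad \dot k_\chi=-\gamma e_ae_\chi. \tag{11}$$

Let $(A_F,b_F,c_F,d_F)$ and $(A_f,b_f,c_f,d_f)$ realize $F$ and $W_f'$, with $A_F$ and $A_f$ Hurwitz. The filters in (9) and (10) have states $\Xi$, $\xi$ and $q$, with arbitrary initial values:
$$\dot\Xi=A_F\Xi+b_F\omega^T,\qquad \zeta=\Xi^Tc_F+d_F\omega,\qquad \dot\xi=A_F\xi+b_F\theta^T\omega, \tag{12}$$
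$$\dot q=A_fq+b_fv,\qquad e_a=e_y+c_f^Tq+d_fv. \tag{13}$$
In place of $\xi$ we use $\eta=\Xi\theta-\xi$. From (9) and (12),
$$\dot\eta=A_F\eta+\Xi\dot\theta,\qquad e_\chi=c_F^T\eta. \tag{14}$$

Since $d_f\ge0$, the output equation in (13) has the unique solution
$$e_a=\frac{e_y+c_f^Tq+d_fk_\chi e_\chi}{1+d_f\zeta^T\zeta}.$$
The closed loop is therefore an ordinary differential equation that is locally Lipschitz in its state. Let $[0,T)$ be the maximal interval of existence of a solution. Put $\phi=\theta-\theta^*$ and $\psi=k_\chi-k_p$.

**Lemma 3.** *Under Assumptions 1–4, with $W_f'$ proper and SPR, the polynomial $P_e$ is Hurwitz and, on $[0,T)$,*
$$P_e\,e_a\doteq fZ_m\,w,\qquad w=k_p\phi^T\zeta+\psi e_\chi-e_a\zeta^T\zeta. \tag{15}$$

*Proof.* By (7), $Z_m$ divides the Hurwitz polynomial $Z\lambda P_m$. Each root of $P_e$ is a pole of $W_f'$ or a root of $fZ_m$, so $P_e$ is Hurwitz.

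Equations (5) and (6) give $\lambda(\phi^T\omega+k^*r)=(\lambda-C)u-Dy$. Apply $k_pZZ_m$ to both sides, use $k_pZu=Py$ and (7), and cancel $Z\lambda$:
$$Z_m(k_p\phi^T\omega+k_mr)\doteq P_my.$$
By (1), (3) and (8), $P_my=k_mZ_mr+P_ee_y$. Hence $P_ee_y\doteq k_pZ_m[\phi^T\omega]$.

By (9), $\phi^T\zeta-e_\chi=F[\theta^T\omega]-\theta^{*T}\zeta$, so $f(\phi^T\zeta-e_\chi)\doteq\phi^T\omega$. It follows that
$$P_ee_y\doteq fZ_m\big[k_p(\phi^T\zeta-e_\chi)\big].$$
Adding $P_e(e_a-e_y)\doteq fZ_mv$, which follows from (10), gives (15). ∎

### B. Stability for unknown high frequency gain

**Theorem 4** ([1, Theorem 6]). *Let Assumptions 1–4 hold and let $W_f'$ be proper and SPR. Then the system formed by the plant (2), the CRM (3), the controller (4)–(5) and the adaptive law (9)–(11) is globally stable, and $e_y(t)\to0$ as $t\to\infty$.*

*Proof.* Collect all states other than the parameters in
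$$X=(\eta,\,q,\,x_m,\,x_p,\,\omega_1,\,\omega_2,\,\Xi),\qquad\text{and let}\qquad N(t)=1+\max_{0\le\tau\le t}\|X(\tau)\|.$$
Step 1 bounds the parameters, and Step 2 excludes finite escape. Step 3 shows that $e_y/N\to0$, and Step 4 shows that $N$ is bounded. The letter $K$ denotes constants that may depend on the solution but not on time.

*Step 1.* Take $S$ and $\nu$ from Lemma 2 applied to (15), and let
$$V=S+\frac{|k_p|\,\phi^T\phi+\psi^2}{\gamma}.$$
By (11),
$$\dot V\le 2e_aw-\nu e_a^2-2k_pe_a\phi^T\zeta-2\psi e_ae_\chi=-\nu e_a^2-2\|e_a\zeta\|^2.$$
So $\theta$ and $k_\chi$ are bounded on $[0,T)$, and
$$h\triangleq|e_a|+\|e_a\zeta\|\in\mathcal L_2[0,T),\qquad \|\dot\theta\|\le\gamma h.$$

*Step 2.* Because $r$ and $\theta$ are bounded, each of $\omega,u,\zeta,e_y,e_\chi$ has norm at most $KN$. Therefore
$$\|\Xi\dot\theta\|+|e_a\zeta^T\zeta|+|e_a|\le KhN, \tag{16}$$
and the state equations (2)–(4) and (12)–(14) give
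$$\|\dot X\|\le K(1+h)N. \tag{17}$$
Thus $N(t)\le N(0)+K\int_0^t(1+h)N\,d\tau$. If $T$ were finite, Gronwall's inequality would bound $N$, and with it the whole closed-loop state, on $[0,T)$. Hence $T=\infty$.

*Step 3.* Let $t_j\to\infty$ be any sequence. For a signal $a$, define its rescaled past by
$$a^j(t)=\frac{a(t_j+t)}{N(t_j)},\qquad -t_j\le t\le0.$$
Then $\|X^j\|\le1$. Since $N$ is nondecreasing, (17) and the Cauchy–Schwarz inequality give
$$\|X^j(t)-X^j(t')\|\le K\big(|t-t'|+\|h\|_{\mathcal L_2}|t-t'|^{1/2}\big).$$
By the Arzelà–Ascoli theorem, along a subsequence $X^j$ converges locally uniformly on $(-\infty,0]$ to a continuous $\hat X$ with $\|\hat X\|\le1$. Hats will denote the limits of rescaled signals.

For each fixed $\tau>0$,
$$\int_{t_j-\tau}^{t_j}h\,dt\le\sqrt\tau\,\|h\|_{\mathcal L_2[t_j-\tau,\infty)}\to0. \tag{18}$$
So the three signals on the left of (16), once rescaled, tend to zero in $\mathcal L_1[-\tau,0]$.

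We pass to the limit in the integrated form of the state equations. Equation (14) becomes $(sI-A_F)\hat\eta=0$, so $\hat\eta=0$ by Lemma 1. Since $v=k_\chi c_F^T\eta-e_a\zeta^T\zeta$ and $k_\chi$ is bounded, $v^j\to0$ in $\mathcal L_1[-\tau,0]$. Then (13) becomes $(sI-A_f)\hat q=0$, so $\hat q=0$ by Lemma 1. Consequently
$$e_y^j=e_a^j-c_f^Tq^j-d_fv^j\to0\quad\text{in }\mathcal L_1[-\tau,0].$$

On the other hand, $e_y=k_pc_p^Tx_p-c_m^Tx_m$ is a fixed linear function of $X$. So $e_y^j$ converges locally uniformly to a continuous function $\hat e_y$, and therefore $\hat e_y=0$. At $t=0$ this says that $e_y(t_j)/N(t_j)\to0$ along the subsequence. The original sequence was arbitrary, so
$$\lim_{t\to\infty}\frac{e_y(t)}{N(t)}=0. \tag{19}$$

*Step 4.* Suppose that $X$ is unbounded. For large integers $j$, let $t_j$ be the first time at which $\|X\|=j$. Then $t_j\to\infty$ and $N(t_j)=1+j$. Step 3 provides a limit with
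$$\|\hat X(0)\|=1,\qquad \hat\eta=0,\qquad \hat q=0,\qquad \hat e_y=0.$$
Moreover $r^j\to0$ uniformly, because $r$ is bounded.

Pass to a further subsequence along which $\theta(t_j)$ converges to a vector $\theta_\infty$. By (18) and $\|\dot\theta\|\le\gamma h$, we have $\theta(t_j+\cdot)\to\theta_\infty$ locally uniformly. Hence $\omega^j$ and $u^j$ converge locally uniformly to the bounded continuous functions
$$\hat\omega=[0,\ \hat\omega_1^T,\ \hat y,\ \hat\omega_2^T]^T,\qquad \hat u=\theta_\infty^T\hat\omega,$$
where $\hat y=k_pc_p^T\hat x_p$. Now apply Lemma 1 to the limits of the remaining equations in turn.

1. The reference model (3) gives $(sI-A_m)\hat x_m=0$. So $\hat x_m=0$, and $\hat y=c_m^T\hat x_m+\hat e_y=0$.

2. The plant (2) then gives
$$\begin{bmatrix}sI-A_p&-b_p\\ c_p^T&0\end{bmatrix}\begin{bmatrix}\hat x_p\\ \hat u\end{bmatrix}=0.$$
The determinant is $P(s)\,c_p^T(sI-A_p)^{-1}b_p=Z(s)$, which is Hurwitz. So $\hat x_p=0$ and $\hat u=0$.

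3. The filters (4) give $(sI-\Lambda)\hat\omega_i=0$ for $i=1,2$. So $\hat\omega_1=\hat\omega_2=0$, and $\hat\omega=0$.

4. The filter (12) gives $(sI-A_F)\hat\Xi=0$. So $\hat\Xi=0$.

Thus $\hat X=0$, contradicting $\|\hat X(0)\|=1$. Hence $X$ is bounded. Every signal in the loop is a continuous function of $(X,\theta,k_\chi,r)$, and so is bounded as well. Since $N$ is bounded, (19) gives $e_y(t)\to0$. ∎

*Remark 2.* Item 2 of Step 4 is where the classical difficulty is resolved. An input can be much larger than the output of a minimum phase plant if it oscillates rapidly, and the standard proofs control this effect by estimates. Here the elementary bound (17) ensures that the rescaled input has a limit. The limiting output is exactly zero, so the improperness of the plant inverse no longer matters.

*Remark 3.* With a CRM, $y_m$ is not known in advance to be bounded. Item 1 of Step 4 deals with this. The value $\ell=0$ is allowed whenever it makes $W_f'$ proper and SPR, so the proof also covers the corresponding ORM controller.

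### C. Stability for known high frequency gain

When $k_p$ is known, normalize $k_p=k_m=1$ as in [1]. Let $\bar\omega$ and $\bar\theta$ be $\omega$ and $\theta$ without their first entries, and use
$$u=r+\bar\theta^T\bar\omega,\qquad \bar\zeta=F(s)\bar\omega,\qquad \dot{\bar\theta}=-\gamma e_a\bar\zeta. \tag{20}$$
The errors $e_\chi$ and $e_a$ are given by (9)–(10), with barred vectors and $k_\chi\equiv1$.

**Theorem 5** ([1, Theorem 5]). *Let Assumptions 1, 3 and 4 hold with $k_p=k_m=1$, and let $W_f'$ be proper and SPR. Then the system (2)–(4) with the adaptive controller (20) is globally stable, and $e_y(t)\to0$ as $t\to\infty$.*

*Proof.* By (7), $k^*=1$. The input in (20) is (5) with the first entry of $\theta$ held at $k^*$, so $\phi^T\omega=\bar\phi^T\bar\omega$, where $\bar\phi=\bar\theta-\bar\theta^*$. Equations (12)–(14), Lemma 3 and Steps 1–3 therefore hold with barred vectors and $\psi=0$. Step 4 is unchanged, since the term $r$ in $u$ disappears in the limit. ∎

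## V. Conclusion

Under the minimum phase, matching and SPR conditions, the arbitrary relative degree stability theorems of [1] follow from a Lyapunov inequality, one compactness argument, and the fact that a stable unforced linear system has no nonzero solution bounded in backward time. Like those theorems, the argument is qualitative. It gives no numerical bound on the state, and the transient performance estimates of [1] are not treated here.

## Appendix A: Proof of Lemma 2

We use the Meyer–Kalman–Yakubovich lemma [15], [8, Lemma 3.5.4], which does not require minimality:

*If $A$ is Hurwitz, $d\ge0$, and the nonzero transfer function $c^T(sI-A)^{-1}b+d$ is SPR, then there are $\Pi=\Pi^T>0$, a vector $g$ and $\epsilon>0$ such that*
$$A^T\Pi+\Pi A=-gg^T-\epsilon I,\qquad \Pi b-c=\sqrt{2d}\,g.$$

After multiplying $a$ and $p$ by a common Hurwitz factor, we may assume that $p(s)e=a(s)w$ with $p$ monic. Let $(A,b,c,d)$ be the observer canonical realization of $a/p$ with $\det(sI-A)=p$. By (1), the difference $\delta$ between $e$ and the zero-state response to $w$ solves $p(s)\delta=0$. By observability, $\delta$ is a free response. So, for a suitable $z(0)$,
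$$\dot z=Az+bw,\qquad e=c^Tz+dw$$
almost everywhere. The function $S=z^T\Pi z$ then satisfies
$$\dot S=2ew-\big(g^Tz-\sqrt{2d}\,w\big)^2-\epsilon\|z\|^2.$$
Since
$$e=\big(c+\sqrt{d/2}\,g\big)^Tz-\sqrt{d/2}\,\big(g^Tz-\sqrt{2d}\,w\big),$$
the two subtracted terms sum to at least $\nu e^2$ for some $\nu>0$. ∎

## Appendix B: Choice of $\theta^*$ and $\ell$

The following standard constructions show that the hypotheses can be met by design.

Let $(\Lambda,b_\lambda)$ be controllable and let $\lambda=\lambda_0Z_m$. By Assumption 3, $\lambda_0P_m$ has degree $n-1+n^*$. Division by $P$ gives $\lambda_0P_m=QP+R$, with $Q$ monic of degree $n^*-1$ and $\deg R\le n-1$. Set
$$C=\lambda-QZ,\qquad D=-R/k_p,\qquad k^*=k_m/k_p.$$
Then $(\lambda-C)P-k_pZD=Z\lambda_0P_m$, which gives (7). Since $\deg C\le n-2$ and $\deg D\le n-1$, controllability provides $\theta_1^*,\theta_0^*,\theta_2^*$ that produce these polynomials.

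Next, $P_e=\det(sI-A_m+\ell c_m^T)$. By observability, $\ell$ can make $P_e$ any monic polynomial of the same degree as $P_m$. For any monic Hurwitz $f$ of degree $n^*-1$ and any $\mu>0$, the choice $P_e=(s+\mu)fZ_m$ gives $W_f'=1/(s+\mu)$, which is proper and SPR.
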